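# Multi-Armed Bandits with Transferable Experience: Hidden Convexity and the Price of Batching

Claude

*Autonomous unpublished manuscript*

Practicing one task often builds skill in others, so a planner who allocates work is also designing a curriculum. In the experience-correlated bandit of Tang, Li, Scheller-Wolf, and Tayur, the optimal policy may leave an arm and later return to it, and it is NP-hard to compute. Many organizations, however, revise their assignments only periodically. We ask how much is lost over $T$ periods when the arm can be changed only once every $h$ periods. We prove that the loss is at most $h(1+\ln(T/h))$ for any number of arms, any nonnegative transfer matrix, and any nondecreasing learning curves with values in $[0,1]$. The bound is sharp, including its leading constant. Choosing the same number of switching times freely improves the worst case by a factor of at most $2+o(1)$. The upper bound rests on a hidden convexity: the optimal value of a nonconvex fluid problem is convex in the experience needed to reach each proficiency level. As an application, we obtain a polynomial-time approximation scheme, whose exponent is optimal up to a logarithm under the Exponential Time Hypothesis.

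*Key words:* multi-armed bandit, endogenous learning curves, experience transfer, batching, hidden convexity, approximation scheme

## 1. Introduction

Experience rarely stays with the task that produced it. A surgical team that performs one type of transplant becomes better at related types, and an advertisement makes a customer more receptive to other advertisements for the same brand. A task may therefore be worth assigning for what it teaches, even when it pays poorly.

Tang et al. (Section EC.5) capture this with the *experience-correlated bandit*. Each arm's expected reward is a learning curve evaluated at a weighted count of past pulls of all arms. They give a two-armed example whose optimal policy is $1,2,1,1,\dots$. They suggest that conditions on the correlation might yield structural results, and leave this for future work.

Their example raises a practical question: **how much is frequent switching worth?** Suppose assignments are revised once every $h$ surgeries. Rounding an optimal schedule to this calendar gives no useful guarantee. The schedule may use far more arms than there are batches, and each discarded arm may have been training others. With steep S-curves, a slight deficit in training can erase an arm's entire reward.

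We show that the loss is nevertheless small, for every fixed transfer matrix.

- **Structure.** In a fluid version of the problem, some optimal plan switches to an arm only at the instant that arm reaches a new proficiency level. The optimal value is jointly convex in the level thresholds and the horizon (Lemmas 1 and 2).
- **The price of batching.** With $m=T/h$ batches, the loss is at most $h(\ln m+1)$, and it can be as large as $h(\ln m-\ln\ln m-2)$. With freely chosen switching times, it can still be $(1/2-o(1))\,h\ln m$ (Theorems 1–3).
- **Computation.** For $k$ arms, searching $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ schedules finds one within $\varepsilon T$ of optimal (Corollary 1).

Section 2 reviews related work, and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds. Section 6 treats other forms of transfer, and Section 7 concludes. All proofs are in the Electronic Companions.

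## 2. Literature Review

Three streams of research bear on our question: a) bandits with learning curves; b) bandits with interacting arms; and c) piecewise constant control.

**Bandits with learning curves.** Without transfer, nondecreasing curves make a single arm optimal for each horizon (Heidari et al. 2016), so batching costs nothing. Metelli et al. (2022) and Tang et al. study regret when the curves must be learned. We take the transfer model from Tang et al. and study its full-information optimum, the benchmark against which regret is measured.

**Bandits with interacting arms.** The closest work is Genalti et al. (2026) on rising graph-triggered bandits. These correspond to concave curves and a symmetric 0–1 transfer matrix with unit diagonal. They prove that planning is NP-hard by a reduction from the clique problem, and they solve it when the graph is a disjoint union of cliques. Corollary 1 gives an approximation scheme for every graph; we know of no earlier one. Proposition 1 borrows their idea of encoding cliques.

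Sato and Ito (2025) consider affine losses with symmetric interactions, for which the order of pulls is irrelevant. Clerici et al. (2023) approximate optimal policies by cyclic ones when memory is finite. In our setting order matters, and experience never expires.

**Piecewise constant control.** Error bounds for controls held fixed on a time grid are classical (Capuzzo-Dolcetta and Ishii 1984, Krylov 1999, Jakobsen et al. 2019). They require regular rewards, and their constants depend on that regularity. Two ideas from this literature have analogues here: one-sided curvature of the value function improves rates, and perturbing the data before discretizing creates slack. Our curves may jump, and our bound depends only on $h$ and $T$.

## 3. Problem Formulation and Model Setup

### 3.1. The Experience-Correlated Bandit

There are $k$ arms and $T$ periods. Arm $a$ has a nondecreasing learning curve $\theta_a:[0,\infty)\to[0,1]$, which incorporates any prior experience. Each pull of arm $j$ adds $\beta_{aj}\ge0$ to the experience of arm $a$. A *schedule* $(a_1,\dots,a_T)$ has expected reward

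$$J=\sum_{t=1}^T\theta_{a_t}\Big(\sum_{u<t}\beta_{a_ta_u}\Big).$$

Let $V^*(T)$ be the maximum of $J$. Experience does not depend on realized rewards, so adaptive or randomized policies cannot do better. Write

$$M=\max_a\theta_a\big(T\max_j\beta_{aj}\big)\le1.$$

*Remark:* The matrix $\beta$ is constant over time, as in both correlated examples of Tang et al. Their definition also permits time-varying coefficients, which we do not cover.

### 3.2. Limited Switching

**Definition 1 (Calendar).** *A calendar $\mathcal C$ divides the horizon into consecutive batches. $V_{\mathcal C}(T)$ is the best reward among schedules that use one arm per batch. The price of batching is $V^*(T)-V_{\mathcal C}(T)$.*

**Definition 2 (Runs).** *A run is a maximal stretch of consecutive pulls of one arm. $V_m(T)$ is the best reward among schedules with at most $m$ runs.*

Thus $V_m(T)\ge V_{\mathcal C}(T)$ whenever $\mathcal C$ has at most $m$ batches.

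## 4. Hidden Convexity and the Batching Bound

### 4.1. A Fluid Problem

We describe the curves by a finite set of *levels*. Level $i$ has an arm $a(i)$, a threshold $\sigma_i\ge0$, and a reward rate $r_i\ge0$. It records that arm $a(i)$ pays at least $r_i$ once its experience reaches $\sigma_i$. Each arm also has a *null level*, whose reward and threshold are always zero. For levels $i,j$, write $\beta_{ij}=\beta_{a(i)a(j)}$ and $b_i=\max_j\beta_{ij}$.

A *plan* of length $T$ is a sequence $(i_1,x_1),\dots,(i_n,x_n)$ of levels and real durations $x_l\ge0$ that sum to $T$. It is feasible for $\sigma$ if

$$\sum_{q<l}\beta_{i_li_q}x_q\ge\sigma_{i_l},\qquad l=1,\dots,n.\tag{1}$$

Its value is $\sum_lr_{i_l}x_l$. Let $F(\sigma,T)$ be the supremum of feasible values. This is a nonconvex problem, because a level imposes its constraint only if it is used.

**Definition 3 (Tight plan).** *A feasible plan is tight if all its durations are positive and, for every $l\ge2$, (1) holds with equality and $\beta_{i_li_{l-1}}>0$.*

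In a tight plan, each activity stops exactly when it unlocks the next one. In particular, **only the first level of a tight plan has threshold zero.**

**Lemma 1 (Structure).** *For $T>0$, some tight plan attains $F(\sigma,T)$. No tight plan repeats a level.*

**Lemma 2 (Hidden convexity).** *$F$ is jointly convex in $(\sigma,T)$.*

### 4.2. The Upper Bound

Fix $h>0$. Define *padded thresholds* by $\bar\sigma_i=\sigma_i+hb_i$ if $\sigma_i>0$, and $\bar\sigma_i=0$ otherwise.

**Lemma 3 (Cost of padding).** *Let $h\le T$ and $d=h(1+\ln(T/h))$. Then $F(\bar\sigma,T)\ge F(\sigma,T-d)$.*

**Lemma 4 (Padding permits batching).** *Let $h_1,\dots,h_m\in(0,h]$ sum to $T$. Some plan with exactly these durations is feasible for $\sigma$ and has value at least $F(\bar\sigma,T)$.*

The idea behind Lemma 3 is as follows. Suppose that every level trainable within time $\tau$ is unlocked for free. A tight plan uses at most one of them, so the entire gift saves at most $\tau$ time units. Removing the padding is an average of such gifts over the scales $\tau\ge h$. Convexity bounds its worth, and averaging over the scales produces the logarithm.

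**Theorem 1.** *Let all batches of $\mathcal C$ have length at most $h\le T$, and let $d=h(1+\ln(T/h))$. Every experience-correlated bandit satisfies*

$$V_{\mathcal C}(T)\ge V^*(\lfloor T-d\rfloor)\qquad\text{and}\qquad V^*(T)-V_{\mathcal C}(T)\le Md.$$

*In particular, $V^*(T)-V_m(T)\le M\lceil T/m\rceil(1+\ln m)$ for $m\le T$.*

The first inequality says that a batched planner with $\lceil d\rceil$ extra periods matches an unrestricted planner.

### 4.3. An Approximation Scheme

**Algorithm 1: Batch Search**

```
1: Choose the least m with 2(1 + ln m)/m ≤ ε
2: Form batches of length ⌈T/m⌉ (the last may be shorter)
3: Evaluate every assignment of arms to batches and return the best
```

**Corollary 1.** *For $\varepsilon\in(0,1/2)$, Algorithm 1 evaluates $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ schedules and earns at least $V^*(T)-\varepsilon MT$. If the curves are concave, it earns at least $(1-6\varepsilon)V^*(T)$. In particular, planning in rising graph-triggered bandits has a polynomial-time approximation scheme.*

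**Proposition 1.** *Under the Exponential Time Hypothesis, no algorithm finds a schedule within $\varepsilon T$ of optimal for all experience-correlated bandits in time $f(\varepsilon)(kT)^{o(1/\varepsilon)}$, for any computable $f$.*

## 5. Lower Bounds

A *step curve* pays zero below a threshold and a constant from the threshold on. We call the arm *ready* once it has reached its threshold.

**Theorem 2.** *Let $h\ge m\ge3$ be integers, and let $\mathcal C$ consist of $m$ batches of length $h$. Some instance with $m+1$ arms and step curves has*

$$V^*(mh)-V_{\mathcal C}(mh)\ge h(\ln m-\ln\ln m-2).$$

The worst-case price of batching is therefore $(1+o(1))\,h\ln m$ as $m\to\infty$ with $h\ge m$.

In this construction, arms become ready just after a review date. One might hope that better timing removes the logarithm. The next theorem shows that it does not.

**Theorem 3.** *Fix $\delta>0$. For all sufficiently large $m$, and then all sufficiently large $T$, some instance with step curves has*

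$$V^*(T)-V_m(T)\ge\Big(\frac12-\delta\Big)\frac{T\ln m}{m}.$$

*Remark:* Both gaps can be approached arbitrarily closely with the sigmoid curves $\alpha/(1+e^{\omega-s})$ used by Tang et al. Only finitely many experience values are reachable. Place each $\omega$ just below the threshold, then scale $\beta$ and $\omega$ by a large common factor.

## 6. Extensions

The model's single linear score makes different sources of training substitutes for one another. This is the property that keeps batching cheap.

### 6.1. Substitutable Experience

**Proposition 2.** *Suppose each arm's expected reward is a continuous, nondecreasing, quasi-convex function from the vector of past pull counts in $\mathbb R_+^k$ to $[0,1]$. Then Theorem 1 holds with $M=1$.*

### 6.2. Complementary Experience

**Proposition 3.** *Suppose readiness may require two experience scores to reach their thresholds. Then for every $m$, some instance has*

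$$V^*(T)-V_m(T)\ge\frac{T}{8\lceil\log_2(4m)\rceil}.$$

With one score per arm, $O(\varepsilon^{-1}\log(1/\varepsilon))$ runs achieve accuracy $\varepsilon T$. With two complementary scores, $2^{\Omega(1/\varepsilon)}$ runs can be necessary.

## 7. Concluding Remarks

Optimal policies in experience-correlated bandits can be intricate. Nevertheless, a fixed calendar with $m$ equal batches loses only $O(\log m/m)$ per period, regardless of the number of arms or the steepness of the curves. No choice of $m$ switching times guarantees a better rate.

Three questions remain open. For freely chosen switching times, we locate the leading constant only between $1/2$ and $1$. Our lower bounds use steep curves, so they do not settle the rate for concave ones. Finally, our results concern planning with known curves, and we make no claim about the cost of learning them.

## References

Capuzzo-Dolcetta I, Ishii H (1984) Approximate solutions of the Bellman equation of deterministic control theory. *Applied Mathematics and Optimization* 11:161–181.

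Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8):1346–1367.

Clerici G, Laforgue P, Cesa-Bianchi N (2023) Linear bandits with memory: From rotting to rising. arXiv:2302.08345.

Genalti G, Mussi M, Gatti N, Restelli M, Castiglioni M, Metelli AM (2026) Bridging rested and restless bandits with graph-triggering: Rising and rotting. *Journal of Machine Learning Research* 27. arXiv:2409.05980.

Heidari H, Kearns M, Roth A (2016) Tight policy regret bounds for improving and decaying bandits. *Proceedings of IJCAI*.

Jakobsen ER, Picarelli A, Reisinger C (2019) Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electronic Communications in Probability* 24(59):1–10.

Krylov NV (1999) Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability* 4(2):1–19.

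Metelli AM, Trovò F, Pirola M, Restelli M (2022) Stochastic rising bandits. *Proceedings of ICML*.

Sato R, Ito S (2025) Influential bandits: Pulling an arm may change the environment. *Transactions on Machine Learning Research*.

Tang Y, Li A, Scheller-Wolf A, Tayur S. Multi-armed bandits with endogenous learning curves: Applications to split liver transplantation and personalized marketing. Working paper, Carnegie Mellon University.

# Electronic Companions

## EC.1. Proofs for Section 4

### EC.1.1. Proof of Lemma 1

Given a feasible plan, choose a feasible plan of at least the same value with the fewest entries, say $n$. Fix its levels and optimize its durations. This is a linear program over a nonempty polytope in $\mathbb R^n$, so it has an optimal vertex $x$.

Every $x_l$ is positive, since an entry of zero duration could be deleted. A vertex has $n$ linearly independent active constraints. These must therefore be (1) for $l=2,\dots,n$ together with $\sum_lx_l=T$. Their matrix is lower triangular, with diagonal

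$$\beta_{i_2i_1},\ \dots,\ \beta_{i_ni_{n-1}},\ 1.$$

The diagonal entries are nonzero by independence, so the plan is tight.

In a tight plan, level $i_l$ is strictly below its threshold at the start of every earlier entry, because $\beta_{i_li_{l-1}}x_{l-1}>0$. Hence no level repeats. The sequence of levels determines the durations, so there are finitely many tight plans. The best one attains $F$. ∎

### EC.1.2. Proof of Lemma 2

*Upper semicontinuity.* Let $(\sigma^\nu,T^\nu)\to(\sigma,T)$. If $T=0$, then $F(\sigma^\nu,T^\nu)\to0=F(\sigma,0)$.

Otherwise, take tight optimal plans along a subsequence attaining the upper limit. There are finitely many sequences of distinct levels, so we may assume that the sequence is fixed and the durations converge. The limit plan satisfies (1). Hence $F(\sigma,T)\ge\limsup_\nu F(\sigma^\nu,T^\nu)$.

*Local affine minorants.* Restrict $F$ to a segment in its domain, obtaining $f:[0,1]\to\mathbb R$, and fix $z\in(0,1)$. All coordinates are nonnegative, so a coordinate that vanishes at $z$ vanishes on the whole segment. If the horizon does so, then $f\equiv0$.

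Otherwise, take a tight optimal plan at $z$. Its first threshold is zero on the whole segment. At nearby points, solve the same triangular system with the new right-hand side. The durations vary affinely and remain positive, so they give feasible plans. Thus, near $z$, $f$ lies above an affine function that equals $f$ at $z$.

*Convexity.* Subtract the chord from $f$, and suppose the difference is positive somewhere. By upper semicontinuity, the difference has a largest maximizer $z$, which is interior. The affine minorant of the difference at $z$ must have slope zero, since otherwise $z$ would not be a maximizer. But then points just to the right of $z$ are also maximizers, a contradiction. ∎

### EC.1.3. Proof of Lemma 3

For $\tau>0$, obtain $\sigma^\tau$ from $\bar\sigma$ by setting to zero every coordinate with $\bar\sigma_i\le\tau b_i$. We claim that

$$F\big(\sigma^\tau,(T-\tau)_+\big)\le F(\bar\sigma,T).\tag{EC.1}$$

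This is trivial for $\tau\ge T$. Otherwise, take a tight optimal plan for the left side. For $l\ge2$ we have $\sigma^\tau_{i_l}>0$, so $\sigma^\tau_{i_l}=\bar\sigma_{i_l}$. The first level satisfies $\bar\sigma_{i_1}\le\tau b_{i_1}$. Prepend duration $\tau$ on a null level $j$ with $\beta_{i_1j}=b_{i_1}$. The resulting plan is feasible for $\bar\sigma$, which proves (EC.1).

Now let $\tau=h/\xi$, with $\xi$ uniform on $(0,1)$. If $\sigma_i>0$, coordinate $i$ is set to zero with probability $hb_i/\bar\sigma_i$. Its mean is therefore $\bar\sigma_i-hb_i=\sigma_i$. Hence $\mathbb E\sigma^\tau=\sigma$. Also,

$$\mathbb E\min(\tau,T)=h+\int_h^T\frac hx\,dx=d.$$

Lemma 2, Jensen's inequality, and (EC.1) give

$$F(\sigma,T-d)\le\mathbb EF\big(\sigma^\tau,(T-\tau)_+\big)\le F(\bar\sigma,T).\qquad∎$$

### EC.1.4. Proof of Lemma 4

We use induction on $m$, the case $m=0$ being trivial. Take a tight optimal plan for $(\bar\sigma,T)$. Its first level has $\sigma_{i_1}=0$.

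If the plan has one entry, then $x_1=T\ge h_1$. Otherwise $\bar\sigma_{i_2}>0$, so

$$\beta_{i_2i_1}x_1=\bar\sigma_{i_2}>hb_{i_2},$$

and again $x_1\ge h_1$.

Play $i_1$ for duration $h_1$. The residual thresholds are $\sigma'_i=(\sigma_i-h_1\beta_{ii_1})_+$. Their padded versions satisfy

$$\overline{\sigma'}_i\le(\bar\sigma_i-h_1\beta_{ii_1})_+.$$

Indeed, equality holds if $\sigma'_i>0$, and the left side is zero otherwise. The rest of the tight plan is thus feasible for $\overline{\sigma'}$, and

$$F(\bar\sigma,T)\le h_1r_{i_1}+F(\overline{\sigma'},T-h_1).$$

Apply the induction hypothesis to $\sigma'$ and $h_2,\dots,h_m$, and prepend $(i_1,h_1)$. ∎

### EC.1.5. Proofs of Theorem 1 and Corollary 1

For each arm $a$ and each experience value $s$ reachable within $T$ periods, create a level with threshold $s$ and reward $\theta_a(s)\le M$. Every schedule is a feasible plan, so $F(\sigma,t)\ge V^*(t)$ for integers $t\le T$.

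Conversely, a feasible plan whose durations are the batch lengths gives a batched schedule. By monotonicity of the curves, that schedule earns at least the plan's value. Lemmas 3 and 4 therefore give

$$V_{\mathcal C}(T)\ge F(\bar\sigma,T)\ge F(\sigma,T-d).$$

The last term is at least $V^*(\lfloor T-d\rfloor)$, since $F$ is nondecreasing in the horizon. Truncating an optimal schedule shows that it is also at least $V^*(T)-Md$. Taking $h=\lceil T/m\rceil$ gives the final claim of Theorem 1.

Algorithm 1 evaluates at most $k^m$ schedules. If $T\le m$, it is exact. Otherwise $\lceil T/m\rceil\le2T/m$, so its loss is at most $\varepsilon MT$.

Now let the curves be concave and $T\ge2$. Choose an arm $a$ attaining $M$. Pull an arm maximizing $\beta_{aj}$ for $\lceil T/2\rceil$ periods, and then pull $a$. Concavity and $\theta_a(0)\ge0$ give

$$V^*(T)\ge\lfloor T/2\rfloor M/2\ge MT/6,$$

which proves the multiplicative guarantee.

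A rising graph-triggered bandit with payoffs $\mu_a$ is the case in which $\beta$ is the connectivity matrix and $\theta_a(s)=\mu_a(s+1)$, interpolated linearly and held constant beyond the horizon. ∎

### EC.1.6. Proof of Proposition 1

Under the Exponential Time Hypothesis, the existence of a $q$-clique in an $n$-vertex graph cannot be decided in time $f(q)n^{o(q)}$ (Chen et al. 2006).

Given a simple graph, set $T=2q$ and $w_j=1+j/T^2$. Create an arm $(v,i)$ for each vertex $v$ and each layer $1\le i\le T$. It has a step curve with threshold $\sum_{j<i}w_j$ and height $1/2+i/(2T)$. A pull of $(u,j)$ adds $w_j$ to its experience if $j<i$ and either $i>q$ or $uv$ is an edge. Other pulls add nothing.

In period $t$, every experience score is at most $(t-1)(1+1/T)<t$, so only layers $i\le t$ can pay. Hence

$$J\le J_0:=\sum_{t=1}^T\Big(\frac12+\frac t{2T}\Big).$$

If there is a $q$-clique, using its vertices in layers $1,\dots,q$ and continuing through the remaining layers attains $J_0$.

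Conversely, suppose $J>J_0-1/4$. Then every pull pays. Some period $t>q$ must use layer $t$, since otherwise the loss is at least $q/(2T)=1/4$. The weights are strictly increasing, so meeting that threshold forces every earlier period $u$ to use layer $u$. The thresholds of the first $q$ layers then force their vertices to be pairwise adjacent.

Accuracy $\varepsilon=1/(10q)$ gives $\varepsilon T=1/5$. It therefore decides the clique problem, using $2qn$ arms. ∎

## EC.2. Proofs for Section 5

From here on, the *cost* of a schedule is $T-J$.

### EC.2.1. Proof of Theorem 2

Let $p=\lceil\ln m\rceil$, and define

$$v_j=\binom{j+p}{p},\qquad Z_i=\sum_{j=0}^{i-1}v_j=\frac{iv_i}{p+1}.$$

The arms are $0,\dots,m$, with $\beta_{ij}=v_j\mathbf 1\{j<i\}$. Arm $0$ is always ready, and arm $i\ge1$ has threshold $hZ_{i-1}+1$. When ready, arm $m$ pays $1$ and every other arm pays $p/(p+1)$.

*An unrestricted schedule.* Pull arm $0$ once. For $j=1,\dots,m-1$, pull arm $j$ for $\lceil hv_{j-1}/v_j\rceil=\lceil hj/(j+p)\rceil$ periods. Finish on arm $m$. Each stage before the last takes at most $h$ periods and readies the next arm. The cost is at most

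$$\frac1{p+1}\Big(m+h\sum_{j=0}^{m-1}\frac j{j+p}\Big).\tag{EC.2}$$

*Batched schedules.* Since $\beta_{ii}=0$, each batch is ready throughout or unready throughout. Charge $1$ for a ready batch and $p+1$ for an unready one. Let $n_j$ be the number of batches on arm $j$, and let $c_i$ be the total charge on arms below $i$. The final experience of arm $i$ is $hX_i$, where $X_i=\sum_{j<i}n_jv_j$. We claim that

$$X_i\le\frac{c_i\,v_{\max(c_i,\,i-1)}}{p+1}.\tag{EC.3}$$

This is trivial for $i=0$. Assume it holds for $i$.

- If $c_i\le i-1$, then $X_i\le Z_{i-1}$, so arm $i$ is never ready. Thus $c_{i+1}=c_i+(p+1)n_i$, and $X_{i+1}=X_i+n_iv_i\le c_{i+1}v_i/(p+1)$.
- If $c_i\ge i$, then $X_{i+1}\le Z_{c_i}+n_iv_i\le Z_{c_i+n_i}\le Z_{c_{i+1}}$.

Since $v_j$ is increasing, (EC.3) holds for $i+1$ in both cases.

If arm $m$ ever becomes ready, (EC.3) forces $c_m\ge m$. If it does not, every period costs at least $1/(p+1)$. Either way, the cost is at least $hm/(p+1)$.

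Subtract (EC.2), and use $h\ge m$ and $\sum_{j=0}^{m-1}1/(j+p)\ge\ln(m/p)$. This gives

$$\frac{V^*-V_{\mathcal C}}h\ge\frac{p\ln(m/p)-1}{p+1}\ge\ln(m/p)-1\ge\ln m-\ln\ln m-2.$$

The last two steps use $\ln m\le p\le2\ln m$. ∎

### EC.2.2. Proof of Theorem 3

We first work in continuous time and then discretize. Fix $\varepsilon\in(0,1/10)$. All $o(1)$ terms refer to $m\to\infty$ and are uniform over arms and schedules.

**Step 1: The instance.** Time is $[0,1]$, and the arms are $y\in[0,Y]$ with $Y=1-\varepsilon$. Set $c=1-2\varepsilon$ and $L=c\ln m$, and define

$$\rho(y)=m^{1-\varepsilon}e^{-Ly},\qquad\phi(y)=e^{-\int_0^y\rho},\qquad\kappa(y)=(1-y)\rho(y),$$

$$D(y)=\frac{1-y}{\phi(y)},\qquad v=D'=\frac{\kappa-1}{\phi},\qquad w=c\,(1/\kappa)'.$$

Then $m^\varepsilon\le\rho\le m^{1-\varepsilon}$ and $L\le-\kappa'/\kappa\le L+1/\varepsilon$. Consequently,

$$cL/\kappa\le w\le(L+1/\varepsilon)/\kappa.$$

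For large $m$, $v$ is positive and increasing, since $\kappa\ge\varepsilon m^\varepsilon$ and $\phi v'=\kappa'+\rho(\kappa-1)$.

For $u\le y$, put $\psi_u(y)=\phi(y)/\phi(u)$ and

$$K(y,u)=1+\phi(y)v(u)=1+\psi_u(y)(\kappa(u)-1).$$

This kernel decreases in $y$ and has $K(u,u)=\kappa(u)$. It satisfies

$$\max\{1,\psi_u(y)\kappa(u)\}\le K(y,u)\le1+\psi_u(y)\kappa(u).$$

Along a path $a(\cdot)$, arm $y$ is ready at time $t$ if

$$S(y,t):=\phi(y)+\int_0^tK(y,a(z))\mathbf 1\{a(z)<y\}\,dz\ge1.$$

An unready arm incurs cost at rate $1$. A ready arm $u$ incurs cost at rate

$$g(u)=\int_u^Yw(y)K(y,u)\,dy.$$

Since $\psi_u(y)\kappa(u)/\kappa(y)\le e^{-(m^\varepsilon-L-1/\varepsilon)(y-u)}$, for large $m$ we have

$$g(u)\le\frac1{\kappa(Y)}+\frac{L+1/\varepsilon}{m^\varepsilon-L-1/\varepsilon}\le\varepsilon.$$

Because $v=D'$ and $D(0)=1$,

$$\int_0^yK(y,u)\,du=1-\phi(y).\tag{EC.4}$$

Hence the path $a(t)=\min(t,Y)$ always plays a ready arm. By Fubini's theorem, its cost is

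$$C^*=\int_0^Yg(u)\,du=\int_0^Yw(y)(1-\phi(y))\,dy.$$

**Step 2: A cost decomposition.** Consider a path with at most $m$ runs. No arm trains itself, so each run is ready throughout or unready throughout. Let $U$ be the total unready time. Define

$$\hat S(y,t)=\phi(y)+\int_0^tK\big(\max(y,a(z)),a(z)\big)\,dz.$$

Then $\hat S\ge S$, $\hat S$ is nonincreasing in $y$, and $\partial_t\hat S\ge1$. Put

$$P(t)=\int_0^Yw(y)\,\partial_t\hat S(y,t)\,\mathbf 1\{\hat S(y,t)<1\}\,dy,$$

$$W(t)=\int_{a(t)}^Yw(y)K(y,a(t))\,\mathbf 1\{\hat S(y,t)\ge1\}\,dy.$$

Here $P$ measures training that is still needed, and $W$ measures surplus training. Each $\hat S(y,\cdot)$ starts at $\phi(y)$ and reaches $1$ by time $1$, so $\int_0^1P=C^*$.

If $u=a(t)$ is ready, then $\hat S(y,t)\ge1$ for all $y\le u$, and $P(t)+W(t)=g(u)$. If it is unready, then

$$P(t)+W(t)\le g(u)+\kappa(u)\int_0^uw\le\varepsilon+c=1-\varepsilon.$$

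Therefore

$$\text{cost}\ge C^*+\varepsilon U+\int_0^1W(t)\,dt.\tag{EC.5}$$

If $U>\ln m/(\varepsilon m)$, the excess cost already exceeds $\ln m/m$. We assume otherwise, so that $\eta:=m^{1-\varepsilon}U=o(1)$.

**Step 3: Ready arms cannot be played early.** We claim that a ready run of arm $u$ starting at time $t_0$ has $u\le t_0+\eta$.

Suppose not, and consider the first violation. Unready play of any arm $a<u$ has $\phi(u)v(a)\le\kappa(a)\le m^{1-\varepsilon}$. Earlier ready play has $a(z)\le z+\eta$. Since $v$ and $D$ are increasing and $D(\eta)\ge1$,

$$S(u,t_0)\le t_0+\eta+\phi(u)\Big(1+\int_0^{t_0}v(z+\eta)\,dz\Big)\le t_0+\eta+\phi(u)D(t_0+\eta).$$

The right side is less than $u+\phi(u)D(u)=1$, which contradicts readiness.

**Step 4: Long runs produce surplus training.** Consider a ready run of $u$ starting at $t_0\le c$. Let $t$ lie in the run, and set $x=\min(t-t_0,x_0)$ with $x_0=m^{-1+\varepsilon/2}$.

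Let $A=1+\int_0^{t_0}v(a(z))\mathbf 1\{a(z)<u\}\,dz$. Readiness gives $t_0+\phi(u)A\ge1$. For $y\ge u$ we also have $\hat S(y,t_0)\ge t_0+\phi(y)A$. Adding the training received during the run gives

$$\hat S(y,t)\ge t_0+\psi_u(y)\big(1-t_0+\kappa(u)x\big).$$

Thus $\hat S(y,t)\ge1$ whenever

$$\psi_u(y)\ge\psi_*:=\frac{1-t_0}{1-t_0+\kappa(u)x}.$$

We have $\kappa(u)x\le m^{-\varepsilon/2}$ and $1-t_0\ge2\varepsilon$, so $\psi_*=1-o(1)$. Step 3 gives $u\le Y-\varepsilon/2$ for large $m$, so $\psi_u(Y)=o(1)$. Hence $\psi_u(y_*)=\psi_*$ for some $y_*\in[u,Y]$.

Since $\kappa$ and $\rho$ are decreasing,

$$w(y)K(y,u)\ge cL\psi_u(y)\ge-cL\psi_u'(y)/\rho(u).$$

Integrating over $[u,y_*]$ and using Step 3 again,

$$W(t)\ge\frac{cL(1-\psi_*)}{\rho(u)}=\frac{cL(1-u)x}{1-t_0+\kappa(u)x}\ge(1-o(1))\,cLx.$$

The ready runs, truncated at time $c$, have total length at least $c-U$, and there are at most $m$ of them. The function $G(\ell)=\int_0^\ell\min(z,x_0)\,dz$ is convex and increasing, and it equals $\ell^2/2$ for $\ell\le1/m$. By (EC.5) and Jensen's inequality,

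$$\text{cost}-C^*\ge(1-o(1))\,cL\,m\,G\Big(\frac{c-U}m\Big)=(1-o(1))\frac{c^4\ln m}{2m}.\tag{EC.6}$$

**Step 5: Discretization.** Fix $m$ and $\lambda\in(Y,1)$. Keep only the arms $y_n=\min(\lambda n/T,Y)$ for $0\le n<T$. Set $\beta_{yu}=K(y,u)/T$ for $u<y$, and $\beta_{yu}=0$ otherwise. Give arm $y$ a step curve with threshold $1-\phi(y)$ and height $1-g(y)$.

A schedule's cost is exactly $T$ times the cost of the corresponding path. Hence (EC.6) applies to every schedule with at most $m$ runs.

Under the schedule $y_0,y_1,\dots$, the experience of each arm when it is pulled is at least $1/\lambda$ times a Riemann sum for (EC.4). The kernel $K$ is uniformly continuous and at least $1$. For large $T$, all these sums are therefore at least $\lambda$ times their integrals, and every pull is ready. The schedule's cost divided by $T$ tends to $C^*/\lambda$.

To finish, choose $\varepsilon$ small, then $m$ large, then $\lambda$ close to $1$, and finally $T$ large. ∎

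## EC.3. Proofs for Section 6

### EC.3.1. Proof of Proposition 2

The proofs of Lemmas 1–4 allow each level to have its own nonnegative row of coefficients, indexed by arms. It therefore suffices to construct suitable levels.

Fix an arm $a$ and a reachable count vector $N$, and let $r=\theta_a(N)$. Consider

$$C=\{x\in\mathbb R^k:\ x\le x'\text{ for some }x'\in\mathbb R_+^k\text{ with }\theta_a(x')<r\}.$$

This set is convex by quasi-convexity and open by continuity. It excludes $N$ by monotonicity.

If $C$ is empty, put $\gamma=0$. Otherwise, separation gives $\gamma$ with $\gamma\cdot x<\gamma\cdot N$ on $C$. Since $C$ is closed downward, $\gamma\ge0$.

Create a level with row $\gamma$, threshold $\gamma\cdot N$, and reward $r$. The vector $N$ meets this threshold, and every count vector that meets it gives arm $a$ reward at least $r$. These are the two properties used in the proof of Theorem 1. ∎

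### EC.3.2. Proof of Proposition 3

Let $n=\lceil\log_2(4m)\rceil$ and $T=2n2^n$. The arms are the nodes of a complete binary tree of depth $n$. A node at depth $j\ge1$ has quota $2^{n-j}$.

Leaves are always ready. Any other node is ready once each of its two children has been pulled its quota. When ready, the root pays $1$ and other nodes pay $1-1/(2n)$. Unready nodes pay zero.

Filling all quotas from the leaves upward and then pulling the root costs $2^n/2$. A schedule that never readies the root costs at least $2^n$.

Now take a schedule with at most $m$ runs that readies the root. Descend from the root, stopping at leaves and at nodes that never become ready. The stopping nodes have quotas summing to $2^n$. Each was pulled its quota, because its parent became ready.

At most $m$ stopping nodes are leaves, each with quota one. All pulls of the other stopping nodes pay zero. The cost is thus at least $2^n-m\ge\frac34\,2^n$, and the gap is at least $2^n/4=T/(8n)$. ∎
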